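# How Much Can Augmentations Help? Sharp, Dimension-Free Generalization Bounds Through Flat Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Yoo and Yoon (2025) bound the risk, under distribution shift, of models that fit an augmentation covering a ball of radius $\gamma$ around each of $N$ training inputs. Their complexity term is at least of order $\sqrt{p/N}$ for $p$ parameters, and $\gamma$ enters it only through a logarithm. We determine the true dependence on $\gamma$. Consider inputs of norm at most $R$ in $\mathbb R^n$, a linear first layer of width $k$, and an arbitrary Lipschitz head with $q$ parameters. We prove that every such model fitting the augmented data has risk

$$\tilde O\left(\frac{q+k\min\{n,\;kR^2/(\gamma-\rho)^2\}}{N}\right)$$

on every target obtained by moving inputs a distance at most $\rho<\gamma$. The bound stays finite as $n\to\infty$, and the weights enter only logarithmically. The rate is optimal up to logarithms. One-hidden-layer ReLU networks attain its second term, including the quadratic dependence on the width. At logarithmic depth and $\rho=0$, no learning algorithm can improve that term.

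## 1. Introduction

*Model robustness* is the ability of a trained model to remain accurate when test inputs are corrupted or attacked. Data augmentation is a standard way to obtain it. A basic question is how much a given augmentation reduces the number of samples that robustness requires.

Yoo and Yoon (2025) approach this question through flat minima. Their proximal-support augmentation (PSA) condition asks for positive density on a ball of radius $\gamma$ around each input. By linearizing the model, they convert this ball into a flat ball of radius $\gamma_\Theta$ in the parameter space $\Theta\subseteq\mathbb R^p$. Their main result (Theorem 3) states that a zero-loss minimizer $\tilde\theta^*$ of the augmented risk satisfies, with probability $1-\delta$,

$$\mathcal E_{\mathcal T}(\tilde\theta^*)<\hat{\mathcal E}_{\tilde{\mathcal D}}(\tilde\theta^*)+\tfrac12\mathbf{Div}(\mathcal D,\mathcal T)+\max_j\sqrt{\frac{v_j\log(N/v_j)+p\log\lceil \mathrm{diam}(\Theta)/\gamma_\Theta\rceil+\log(1/\delta)}{N}}. \tag{1}$$

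Here $\frac12\mathbf{Div}$ is the total variation distance between the source $\mathcal D$ and the target $\mathcal T$, and the $v_j$ are VC dimensions of cells covering $\Theta$.

Unless the flat ball contains all of $\Theta$, (1) needs $N\gtrsim p$ whatever the augmentation. Its divergence term equals $1$ as soon as a corruption moves the data off its support. Recent optimal VC rates for robust learning (Montasser 2026; Hanneke and Shaeiri 2026) handle small input shifts, but for neural networks they also grow with the input dimension.

Our analysis has two parts.

**i)** We prove a dimension-free bound. We start from an exact translation between input and first-layer perturbations (Theorem 1). It shows that the flat region created by an augmentation has large Gaussian measure, however large $n$ is (Theorem 2). In the resulting bound, the $kn$ first-layer parameters cost only $k^2R^2/(\gamma-\rho)^2$, the rate is $1/N$, and shifts of size $\rho$ incur no divergence term (Theorem 3).

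**ii)** We prove matching lower bounds by storing error-correcting codewords in the first layer (Theorem 4).

Theorems 3 and 4 are the main results.

## 2. Preliminaries

### Basic Notations

The sample $(x_i,y_i)_{i=1}^N$ is drawn i.i.d. from $\mathcal D$, whose inputs lie in $\{x\in\mathbb R^n:\|x\|\le R\}$. Labels are arbitrary. The model is

$$f(x;\theta)=g(Wx;\phi),\qquad \theta=(W,\phi)\in\mathbb R^{k\times n}\times\mathbb R^q,\qquad p=kn+q .$$

The *head* $g$ contains the biases, the activations and all later layers. Vector and parameter norms are Euclidean.

Put $r=\min\{k,n\}$ and $\mathcal O=\{U\in\mathbb R^{r\times n}:UU^\top=I_r\}$. Every $W$ factors as $W=AU$ with $U\in\mathcal O$, $A\in\mathbb R^{k\times r}$ and $\|A\|_F=\|W\|_F$.

The loss $\mathcal L$ takes values in $[0,1]$. Its true and empirical risks are $\mathcal E_{\mathcal D}$ and $\hat{\mathcal E}_{\mathcal D}$. For $t\ge0$, define

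$$\ell^t_\theta(x,y)=\sup_{\|\xi\|\le t}\mathcal L(f(x+\xi;\theta),y),\qquad \hat{\mathcal E}^{\,t}(\theta)=\frac1N\sum_{i=1}^N\ell_\theta^t(x_i,y_i).$$

As usual, we assume that the suprema that occur are measurable.

### Data Augmentation

**Condition** (PSA; Yoo and Yoon 2025). *The label-preserving augmentation $\mathcal A$ has density $\mathcal P_{\mathcal A}(\tilde x|x)>0$ whenever $\|\tilde x-x\|\le\gamma$.*

Training uses a loss $\mathcal L_{\rm tr}\ge\mathcal L$ for which $x\mapsto\mathcal L_{\rm tr}(f(x;\theta),y)$ is continuous. For example, $\mathcal L_{\rm tr}$ may be the hinge loss and $\mathcal L$ the classification error. We call $\tilde\theta^*$ an *augmented minimizer* if

$$\hat{\mathcal E}_{\tilde{\mathcal D}}(\tilde\theta^*):=\frac1N\sum_{i=1}^N\mathbb E_{\tilde x\sim\mathcal P_{\mathcal A}(\cdot|x_i)}\,\mathcal L_{\rm tr}(f(\tilde x;\tilde\theta^*),y_i)=0 .$$

This is the zero-loss property used to derive (1). A continuous function that vanishes almost everywhere on a ball vanishes on the whole ball. Hence PSA gives

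$$\hat{\mathcal E}^{\,\gamma}(\tilde\theta^*)=0. \tag{2}$$

### Distribution Shift

For $\rho\ge0$, let

$$\mathbf{Div}_\rho(\mathcal D,\mathcal T)=\inf\ \Pr\big(\|x-x'\|>\rho\ \text{ or }\ y\ne y'\big),$$

where the infimum is over couplings of $(x,y)\sim\mathcal D$ and $(x',y')\sim\mathcal T$. Transport costs of this kind are standard in adversarial learning (Bhagoji, Cullina, and Mittal 2019). We have $\mathbf{Div}_\rho\le\mathbf{Div}_0=\frac12\mathbf{Div}$. Every corruption or attack of size at most $\rho$ has $\mathbf{Div}_\rho=0$.

## 3. How Much Can Augmentations Enhance Robustness?

Only the factor $U$ in $W=AU$ grows with the input dimension. It is also the factor whose perturbations can be reproduced exactly in the input space.

### Exact Translation Between Inputs and Parameters

**Theorem 1** (Exact duality). *Let $\theta=(AU,\phi)$ with $U\in\mathcal O$, and consider the identity*

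$$f\big(x;(A(U+\Delta),\phi)\big)=f(x+\xi;\theta). \tag{3}$$

**(A) Parameter-to-Input.** *Given $\Delta$, (3) holds with $\xi=U^\top\Delta x$, and $\|\xi\|=\|\Delta x\|$.*

**(B) Input-to-Parameter.** *Given $\xi$ and $x\neq0$, (3) holds with $\Delta=U\xi x^\top/\|x\|^2$, and $\|\Delta x\|\le\|\xi\|$.*

**(C) Transfer of Robustness.** *If $V\in\mathcal O$ and $\|(V-U)x\|\le t$, then $\ell^s_{(AV,\phi)}(x,y)\le\ell^{s+t}_{\theta}(x,y)$ for every $s\ge0$.*

*Proof.* Given in Appendix B.1. ∎

**Remark 1.1 (No linearization is needed).** Identities of this type are known (Petzka et al. 2021; Ma and Ying 2021). We apply them to $U$ instead of $W$, which removes all singular values from the translation.

### From Flat Regions to Generalization

For inputs $x_1,\dots,x_m$ of norm at most $R$, define

$$\mathcal K_t=\{\Delta\in\mathbb R^{r\times n}:\ \|\Delta x_i\|\le t\text{ for all }i\}.$$

**Theorem 2** (Size of the flat region). *Let $t>0$.*

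**(A)** *Suppose PSA holds, the $x_i$ are the training inputs, and $(AU,\phi)$ is an augmented minimizer. Then $\hat{\mathcal E}_{\mathcal D}(A(U+\Delta),\phi)=0$ for all $\Delta\in\mathcal K_\gamma$.*

**(B)** *There is a centered Gaussian measure $\mu_t$ such that, for every $U\in\mathcal O$,*

$$\mu_t(U+\mathcal K_t)\ge\tfrac12\exp\big(-r(r+2\log 2m)R^2/t^2\big).$$

**(C)** *The set $\mathcal O$ is covered by $M$ sets $V+\mathcal K_t$ with $V\in\mathcal O$, where*

$$\log M\le\min\Big\{\log2+\frac{4r(r+2\log2m)R^2}{t^2},\ \ rn\log\Big(1+\frac{2R}t\Big)\Big\}.$$

*Proof.* Given in Appendix B.2. ∎

**Remark 2.1 (The flat region is much larger than its inscribed ball).** The largest Frobenius ball inside $\mathcal K_\gamma$ can have radius only $\gamma/R$. For $n\gg k$, covering $\mathcal O$ by such small balls takes exponentially many in $kn$. Covering by the whole region removes $n$.

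Fix $0\le\rho<\gamma$ and put $s=(\gamma+\rho)/2$. We measure the complexity $H$ of the remaining parameters $(A,\phi)$ in either of two ways.

- **(L)** $\Theta$ is the ball $\|\theta\|\le B$, and $\theta\mapsto\mathcal L(f(x;\theta),y)$ is $\Lambda$-Lipschitz on $\Theta$ for all $y$ and all $\|x\|\le R+\gamma$. Put $H=(q+kr)\log(1+2B\Lambda N)$.
- **(V)** $\Theta=\mathbb R^p$, and $\mathcal L$ is $\{0,1\}$-valued. The functions $(u,y)\mapsto\sup_{\|w\|\le s}\mathcal L(g(A(u+w);\phi),y)$, with $u,w\in\mathbb R^r$, form a class of VC dimension at most $v$ as $(A,\phi)$ varies. Put $H=v\log(2N+1)$.

In both cases the expression for $H$ is independent of $n$ once $n\ge k$. For ReLU heads and the classification error, the class in (V) is semialgebraic, so $v$ is finite without any restriction on the weights (Goldberg and Jerrum 1995).

**Theorem 3** (Generalization bound). *Assume (L) or (V), fix $\lambda\in(0,1]$, and set*

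$$\Gamma=\min\Big\{\log2+\frac{16\,r(r+2\log4N)R^2}{(\gamma-\rho)^2},\ \ rn\log\Big(1+\frac{4R}{\gamma-\rho}\Big)\Big\}.$$

*With probability at least $1-\delta$, simultaneously for all $\theta\in\Theta$ and all targets $\mathcal T$,*

$$\mathcal E_{\mathcal T}(\theta)\le(1+\lambda)\,\hat{\mathcal E}^{\,\gamma}(\theta)+\mathbf{Div}_\rho(\mathcal D,\mathcal T)+\frac{3\big(\Gamma+H+\log(e/\delta)\big)}{\lambda N}. \tag{4}$$

*In particular, under PSA, with probability at least $1-\delta$, every augmented minimizer in $\Theta$ satisfies*

$$\mathcal E_{\mathcal T}(\tilde\theta^*)\le\mathbf{Div}_\rho(\mathcal D,\mathcal T)+\frac{3\big(\Gamma+H+\log(e/\delta)\big)}{N}\qquad\text{for all }\mathcal T. \tag{5}$$

*Proof.* Given in Appendix B.3. ∎

**Remark 3.1 (Augmentation lowers the effective input dimension).** Under (L), with $\gamma\le R$,

$$\Gamma+H=\tilde O\big(q+k\min\{n,\ kR^2/(\gamma-\rho)^2\}\big),$$

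where $\tilde O$ hides logarithms of $N$, $B\Lambda$ and $R/(\gamma-\rho)$. This is never more than $\tilde O(p)$. The model generalizes as if its input dimension were at most $kR^2/(\gamma-\rho)^2$.

**Remark 3.2 (Attacks are covered).** The target may depend on the trained model. In fact, the proof bounds the adversarial risk $\mathbb E_{\mathcal D}\,\ell^\rho_\theta$.

**Remark 3.3 (Models without a linear first layer).** For any model satisfying the Lipschitz hypothesis in (L), the same proof gives (4) with $p\log(1+2B\Lambda N)$ in place of $\Gamma+H$. This version is a standard covering bound. The first layer is needed only to remove $n$.

## 4. Worst-Case Examination of Radius, Width, and Dimension

Margin bounds for intersections of $k$ halfspaces are nearly linear in $k$, so the factor $k^2$ in Theorem 3 might look like a loss in the proof. We show that it is necessary.

In this section, labels are $\pm1$, outputs are scalar, $\mathcal L=\mathbf 1\{yf\le0\}$ and $\mathcal L_{\rm tr}=(1-yf)_+$. The augmentation is uniform on the ball of radius $\gamma$. Put

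$$d(\rho)=k\min\{n,\ kR^2/(\gamma-\rho)^2\}.$$

**Theorem 4** (Matching lower bounds). *There are absolute constants $c,C>0$ such that the following hold whenever $k\ge C$, $n\ge C\log k$, $R\ge C\gamma$, $0\le\rho<\gamma$ and $N\ge1$.*

**(A) One Hidden Layer.** *There is a source $\mathcal D$ for which, with probability at least $1/2$, some one-hidden-layer ReLU network with $k$ units is an augmented minimizer and has*

$$\mathcal E_{\mathcal T}\ge c\min\{1,\ d(\rho)/N\}$$

*on a target with $\mathbf{Div}_\rho(\mathcal D,\mathcal T)=0$. If $\rho=0$, then $\mathcal T=\mathcal D$.*

**(B) Every Learner.** *For every learning algorithm, possibly randomized or improper, there is a source $\mathcal D$ on which its expected error is at least $c\min\{1,d(0)/N\}$. Moreover, some ReLU network of width $k$ and depth at most $C\log k$ has zero augmented loss on the whole support of $\mathcal D$.*

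**(C) The Head.** *For $2\le q\le2^r$, there is a head with $q$ parameters for which (B) holds with $q$ in place of $d(0)$, and with this model in place of the ReLU network.*

*The networks in (A) and (B) have parameter norm polynomial in $k$, $R$ and $1/(\gamma-\rho)$.*

*Proof.* Given in Appendix B.4. ∎

**Remark 4.1 (The rate for one hidden layer is determined).** Normalize $R=1$, and let $B$ be a sufficiently large fixed polynomial in $k/(\gamma-\rho)$. Apply Theorem 3 under (L) to the ramp loss $\min\{1,(1-yf)_+\}$, which dominates the error. Here $q=2k+1$ and $H=O\big(kr\log\frac{kN}{\gamma-\rho}\big)$. At constant confidence, the worst-case value of $\mathcal E_{\mathcal T}-\mathbf{Div}_\rho$ over augmented minimizers is therefore

$$\tilde\Theta\big(\min\{1,\ d(\rho)/N\}\big).$$

If $\log N\le k$ and $\log(kN)\le(\gamma-\rho)^{-2}\le n/k$, the two bounds match up to absolute constants, at $\min\{1,\ k^2/((\gamma-\rho)^2N)\}$.

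**Remark 4.2 (There is a critical radius).** If $\gamma-\rho\le R\sqrt{k/n}$, then $d(\rho)=kn$, and PSA saves at most logarithms over parameter counting. Above this radius, the first-layer complexity falls as $(\gamma-\rho)^{-2}$.

## 5. Discussion and Future Work

The contributions are the following.

- We give a shift bound for every augmented minimizer that is free of the input dimension and at most logarithmic in the weights.
- We show that its dependence on the radius, the shift size, the width and the head size is optimal up to logarithms.

The results have limits. The dimension-free gain needs bounded inputs and a first layer narrower than the input. Theorem 4(A) shows that no such gain is possible when $k\ge n\ge C\log k$. Like (1), inequality (5) concerns models that fit all augmentations of the sample. For a model trained on finitely many augmented copies, one must use (4) and control $\hat{\mathcal E}^{\,\gamma}$ separately.

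Theorem 4(A) concerns the worst minimizer, which is what a bound for all minimizers must control. Whether a specially designed learner can beat $k^2R^2/\gamma^2$ at constant depth is left open.

## 6. Related Works

### Augmentations and Flat Minima

The closest work is Yoo and Yoon (2025), whose bound builds on Cha et al. (2021). The PSA condition and the route from duality through flatness to generalization are theirs. Our proofs do not use their theorems. Bouyahia, LeBlanc, and Marchand (2026) give algorithm-dependent, information-theoretic bounds for augmentation.

### Robust Learning

Training at a larger radius than the one tested is known as learning with tolerance (Ashtiani, Pathak, and Urner 2023, 2025; Bhattacharjee et al. 2023). The bounds in those works scale with the VC dimension times the ambient dimension. Montasser (2026) and Hanneke and Shaeiri (2026) obtain bounds linear in the VC dimension, without tolerance, for specially designed learners. For the ReLU networks considered here, the VC dimension is at least of order $kn$. Theorem 3 uses the gap $\gamma-\rho$ to go below it, for every minimizer.

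### Dimension-Free Bounds

Norm-based bounds depend polynomially, or worse, on weight norms or Lipschitz constants (Bartlett, Foster, and Telgarsky 2017; Awasthi, Frank, and Mohri 2020; Magen and Shamir 2023). Bounds from a geometric margin are classical for halfspaces. For intersections of $k$ halfspaces, they are nearly linear in $k$ (Arriaga and Vempala 2006; Gottlieb et al. 2021). We know of no earlier sharp rate in the geometric margin for ReLU networks or general heads.

### Other Related Works

The proof of Theorem 2 is Talagrand's Gaussian argument for the dual Sudakov inequality of Pajor and Tomczak-Jaegermann (Ledoux and Talagrand 1991, Chapter 3).

Magen and Shamir (2023) prove a lower bound by storing a label vector and an index in $Wx$, which an abstract Lipschitz head then reads. We borrow that idea. Our heads must also be small ReLU networks that withstand perturbations. We achieve this with the expander codes of Sipser and Spielman (1996).

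## 7. Conclusion

An augmentation of radius $\gamma$, tested against shifts of size $\rho$, reduces the effective input dimension of a width-$k$ model to $\min\{n,kR^2/(\gamma-\rho)^2\}$, up to logarithms. The reduction comes from the Gaussian size of the flat region, and in the worst case it cannot be improved.

## References

- Arriaga, R.; and Vempala, S. 2006. An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning* 63.
- Ashtiani, H.; Pathak, V.; and Urner, R. 2023. Adversarially robust learning with tolerance. arXiv:2203.00849.
- Ashtiani, H.; Pathak, V.; and Urner, R. 2025. Simplifying adversarially robust PAC learning with tolerance. arXiv:2502.07232.
- Awasthi, P.; Frank, N.; and Mohri, M. 2020. Adversarial learning guarantees for linear hypotheses and neural networks. arXiv:2004.13617.
- Bartlett, P.; Foster, D.; and Telgarsky, M. 2017. Spectrally-normalized margin bounds for neural networks. *NeurIPS*.
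- Bhagoji, A.; Cullina, D.; and Mittal, P. 2019. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*.
- Bhattacharjee, R.; Hopkins, M.; Kumar, A.; Yu, H.; and Chaudhuri, K. 2023. Robust empirical risk minimization with tolerance. arXiv:2210.00635.
- Bouyahia, A.; LeBlanc, F.; and Marchand, M. 2026. The geometry of invariant learning: An information-theoretic analysis of data augmentation and generalization. arXiv:2602.14423.
- Cha, J.; et al. 2021. SWAD: Domain generalization by seeking flat minima. *NeurIPS*.
- Goldberg, P.; and Jerrum, M. 1995. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
- Gottlieb, L.-A.; Kaufman, E.; Kontorovich, A.; and Nivasch, G. 2021. Learning convex polyhedra with margin. arXiv:1805.09719.
- Hanneke, S.; and Shaeiri, A. 2026. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.
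- Ledoux, M.; and Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.
- Ma, C.; and Ying, L. 2021. On linear stability of SGD and input-smoothness of neural networks. arXiv:2105.13462.
- Magen, R.; and Shamir, O. 2023. Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475.
- Montasser, O. 2026. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.
- Petzka, H.; Kamp, M.; Adilova, L.; Sminchisescu, C.; and Boley, M. 2021. Relative flatness and generalization. arXiv:2001.00939.
- Richardson, T.; and Urbanke, R. 2008. *Modern Coding Theory*. Cambridge University Press.
- Sipser, M.; and Spielman, D. 1996. Expander codes. *IEEE Transactions on Information Theory* 42.
- Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.
- Yoo, W.; and Yoon, S. W. 2025. A flat minima perspective on understanding augmentations and model robustness. arXiv:2505.24592.

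## A. Supplementary Materials

Besides Sauer's lemma and Hoeffding's inequality, we use three standard facts.

**Fact 1** (Gaussian concentration). If $Z\sim\mathcal N(0,I_r)$ and $u\ge0$, then $\Pr(\|Z\|>\sqrt r+u)\le e^{-u^2/2}$.

**Fact 2** (Vershynin 2018, Theorem 4.4.5). A $K\times m$ matrix of independent uniform signs has expected operator norm $O(\sqrt K+\sqrt m)$.

**Fact 3** (Expansion of random regular bipartite graphs; Richardson and Urbanke 2008, Chapter 8). There are constants $D,K_0\in\mathbb N$ and $\alpha\in(0,1)$ with the following property. For every even $K\ge K_0$, there is a simple bipartite graph with $K$ left vertices of degree $D$ and $K/2$ right vertices of degree $2D$, in which every left set $S$ with $|S|\le\alpha K$ has at least $\frac{15}{16}D|S|$ neighbors.

## B. Proofs of Theorems

### B.1. Proof of Theorem 1

Identity (3) holds whenever $U\xi=\Delta x$. Both (A) and (B) satisfy this equation. The norm statements follow because $U^\top$ is an isometry and $U$ is a contraction.

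For (C), take $\|\xi\|\le s$ and put $\xi'=U^\top\big((V-U)x+V\xi\big)$. Then $\|\xi'\|\le s+t$ and $U(x+\xi')=V(x+\xi)$. Hence $f(x+\xi;(AV,\phi))=f(x+\xi';\theta)$. Take the supremum over $\xi$. ∎

### B.2. Proof of Theorem 2

Part (A) follows from (2) and Theorem 1(A).

For (B), put $\kappa=\sqrt r+\sqrt{2\log2m}$ and $\sigma=t/(R\kappa)$. Let $\mu_t$ be the law of an $r\times n$ matrix $G$ with independent $\mathcal N(0,\sigma^2)$ entries. Since $Gx_i\sim\mathcal N(0,\sigma^2\|x_i\|^2I_r)$, Fact 1 and a union bound give $\mu_t(\mathcal K_t)\ge1/2$. The set $\mathcal K_t$ is symmetric and $\|U\|_F^2=r$, so

$$\mu_t(U+\mathcal K_t)=e^{-r/(2\sigma^2)}\int_{\mathcal K_t}\cosh\frac{\langle U,\Delta\rangle}{\sigma^2}\,d\mu_t(\Delta)\ge\tfrac12e^{-r/(2\sigma^2)}.$$

Now use $\kappa^2\le2(r+2\log2m)$.

For (C), let $V_1,\dots,V_M\in\mathcal O$ have pairwise differences outside $\mathcal K_t$. The sets $V_j+\mathcal K_{t/2}$ are disjoint, so (B) at scale $t/2$ gives the first bound on $M$.

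The $V_j$ are also more than $t/R$ apart in operator norm, and they lie in its unit ball. Comparing volumes in dimension $rn$ gives the second bound. A maximal such family is the required cover. ∎

### B.3. Proof of Theorem 3

**Step 1: a finite approximation.** Fix labeled points $z_1,\dots,z_{2N}$ with inputs of norm at most $R$. We construct a set $\mathcal W\subseteq[0,1]^{2N}$ of size at most $e^{\Gamma+H}$ such that every $\theta\in\Theta$ has some $w\in\mathcal W$ with

$$\ell^\rho_\theta(z_i)-\tfrac1N\le w_i\le\ell^\gamma_\theta(z_i)+\tfrac1N\qquad(1\le i\le2N). \tag{6}$$

Apply Theorem 2(C) with $m=2N$ and $t=(\gamma-\rho)/2$. It gives at most $e^\Gamma$ centers. For $\theta=(AU,\phi)$, choose a center $V$ with $U-V\in\mathcal K_t$. Since $\rho+t=s$ and $s+t=\gamma$, Theorem 1(C), used in both directions, yields

$$\ell^\rho_\theta(z_i)\le\ell^s_{(AV,\phi)}(z_i)\le\ell^\gamma_\theta(z_i).$$

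It remains to approximate the middle vector for each fixed $V$.

Under (L), the map $(A,\phi)\mapsto(AV,\phi)$ is a linear isometry, and $\|(A,\phi)\|\le B$. This ball in $\mathbb R^{q+kr}$ has a $1/(\Lambda N)$-net of size at most $(1+2B\Lambda N)^{q+kr}=e^H$. The function $\ell^s_\theta(z_i)$ is $\Lambda$-Lipschitz in $\theta$, being a supremum of such functions. Rounding $(A,\phi)$ to the net therefore gives (6).

Under (V), the matrix $V$ maps the ball of radius $s$ in $\mathbb R^n$ onto the ball of radius $s$ in $\mathbb R^r$. The middle vector is thus a function from the class in (V), evaluated at the points $(Vx_i,y_i)$. By Sauer's lemma it takes at most $(2N+1)^v=e^H$ values.

For Remark 3.3, use instead a $1/(\Lambda N)$-net of $\Theta$ itself.

**Step 2: symmetrization.** Put $\lambda_1=\lambda/3$ and $\lambda_2=(1+\lambda)\lambda_1$. Then $\lambda_1+\lambda_2\le\lambda\le1$. For $a,b\in[0,1]$,

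$$\tfrac12\big(e^{\lambda_1a-\lambda_2b}+e^{\lambda_1b-\lambda_2a}\big)\le1. \tag{7}$$

Indeed, the left side is convex, so it suffices to check the four corners. The corners with $a=b$ are immediate. At the other two, the value is

$$e^{-\lambda^2/6}\cosh\frac{\lambda_1+\lambda_2}2\le e^{-\lambda^2/6+\lambda^2/8}\le1 .$$

Let $z_1,\dots,z_N$ be the sample, and let $z_{N+1},\dots,z_{2N}$ be an independent copy. Define

$$Z=\sup_{\theta\in\Theta}\Big[\lambda_1N\,\mathbb E_{\mathcal D}\ell^\rho_\theta-\lambda_2\sum_{i\le N}\ell^\gamma_\theta(z_i)\Big].$$

By Jensen's inequality,

$$\mathbb Ee^Z\le\mathbb E\sup_\theta\exp\sum_{i\le N}\big(\lambda_1\ell_\theta^\rho(z_{N+i})-\lambda_2\ell_\theta^\gamma(z_i)\big).$$

Swapping each pair $(z_i,z_{N+i})$ independently with probability $1/2$ preserves the right side. Condition on the $2N$ points and fix $\mathcal W$ before the swaps.

By (6), replacing the losses by the entries of $w$ costs a factor of at most $e^{\lambda_1+\lambda_2}\le e$. Bound the supremum by the sum over $\mathcal W$. By (7), each summand has expectation at most $1$ over the swaps. Hence $\mathbb Ee^Z\le e^{1+\Gamma+H}$.

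By Markov's inequality, with probability at least $1-\delta$, every $\theta$ satisfies

$$\mathbb E_{\mathcal D}\ell^\rho_\theta\le(1+\lambda)\hat{\mathcal E}^{\,\gamma}(\theta)+\frac{3(\Gamma+H+\log(e/\delta))}{\lambda N}.$$

**Step 3: the shift.** For any two labeled points,

$$\mathcal L(f(x';\theta),y')\le\ell^\rho_\theta(x,y)+\mathbf 1\{\|x-x'\|>\rho\text{ or }y\ne y'\}.$$

Integrate over a coupling of $\mathcal D$ and $\mathcal T$, and take the infimum over couplings. This proves (4). Taking $\lambda=1$ and using (2) proves (5). ∎

### B.4. Proof of Theorem 4

We store a codeword of length $K\asymp k$ in each of $m$ columns of the first layer. An input selects one column and one bit. Robustness limits the operator norm of the stored matrix, which allows $m$ of order $kR^2/(\gamma-\rho)^2$.

Write $\mathrm{clip}(t)=t_+-(t-1)_+$ for truncation to $[0,1]$. A continuous piecewise linear function of one variable with $O(1)$ pieces is a constant plus a linear combination of $O(1)$ ReLU units.

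The ReLU networks below have at most $C_0K$ units per layer, for an absolute constant $C_0$. Let $K$ be the largest even integer with $C_0K\le k$. For large $C$, we have $K\ge K_0$ and $K\ge k/(2C_0)$.

#### Sampling

**Lemma 1.** *On any $d\ge2$ points there is a distribution for which, with probability at least $1/2$, the points missed by $N$ draws have total mass at least $\varepsilon/2$, where $\varepsilon=\min\{1,(d-1)/(4N)\}$.*

*Proof.* This is the usual construction for PAC lower bounds. Give one point mass $1-\varepsilon$ and each other point mass $\varepsilon/(d-1)$. The expected number of draws among these other points is at most $(d-1)/4$. By Markov's inequality, with probability at least $1/2$, at most half of them are drawn. ∎

#### The code

Take the graph of Fact 3, and identify each right vertex with its neighborhood $\chi\subseteq[K]$, called a *check*. Let $\mathcal C\subseteq\{0,1\}^K$ consist of the words with even sum on every check. This linear code has dimension at least $K/2$. Hence there is a set $I\subseteq[K]$ of size $K/2$ on which every bit pattern extends to a codeword.

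We adapt parallel expander decoding to real-valued words. Define $\Psi:[0,1]^K\to[0,1]^K$ by

$$\Psi(w)_l=\mathrm{clip}\Big(\frac3D\sum_{\chi\ni l}\mathrm{dist}\Big(\sum_{l'\in\chi\setminus\{l\}}w_{l'},\ 2\mathbb Z\Big)-1\Big).$$

The inner sums lie in $[0,2D]$, so two ReLU layers of width $O(K)$ compute $\Psi$.

**Lemma 2.** *Suppose $w\in[0,1]^K$ differs from $h\in\mathcal C$ exactly on a set $E$ with $|E|\le\alpha K/2$. Then $\Psi(w)$ differs from $h$ in at most $\frac23|E|$ positions. Consequently, distinct codewords differ in more than $\alpha K/2$ positions.*

*Proof.* Call a check $\chi\ni l$ *spoiled for $l$* if it meets $E\setminus\{l\}$. An unspoiled check contributes exactly $h_l$ to the outer sum, and every check contributes a number in $[0,1]$. Thus $\Psi(w)_l=h_l$ unless more than $D/3$ checks are spoiled for $l$. In particular, codewords are fixed by $\Psi$.

Assume $E\neq\emptyset$, and let $E'$ be the set where $\Psi(w)$ differs from $h$. Let $\nu$ count the edges from $E$ to checks containing at least two elements of $E$. Expansion gives

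$$\tfrac{15}{16}D|E|\le D|E|-\nu/2,$$

so $\nu\le D|E|/8$. Each element of $E'\cap E$ has more than $D/3$ such edges. Hence $|E'\cap E|\le\frac38|E|$.

Next take $S\subseteq E'\setminus E$ of size $\min\{|E|,|E'\setminus E|\}$. Each element of $S$ has fewer than $2D/3$ checks that miss $E$. Expansion of $E\cup S$ gives

$$\tfrac{15}{16}(|E|+|S|)\le|E|+\tfrac23|S|,$$

so $|S|\le\frac3{13}|E|<|E|$. Therefore $S=E'\setminus E$, and $|E'|\le(\frac38+\frac3{13})|E|\le\frac23|E|$.

For the last assertion, take $w$ to be a second codeword and use $\Psi(w)=w$. ∎

#### The inputs

Put $\rho_0=\rho$ if $n\ge4K$, and $\rho_0=0$ otherwise. With the absolute constant $C_1$ from (9) below, set

$$\tau=\frac{4(\gamma-\rho_0)}\alpha,\qquad m=\Big\lfloor\min\Big\{\frac n4,\ \frac{KR^2}{(4C_1\tau)^2}\Big\}\Big\rfloor .$$

For large $C$, we have $4C_1\tau\le R$, $\tau+\rho_0\le R$ and $\gamma\le R/16$.

Moreover, $mK/2=\Omega(d(\rho))$. When $n\ge4K$, this follows from the definitions. When $n<4K$, we have $m=\lfloor n/4\rfloor$, while $d(\rho)\le kn$.

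Choose unit vectors $s_l\in\mathbb R^{\lfloor n/4\rfloor}$, $l\in I$, with pairwise inner products at most $1/4$. Normalized random sign vectors work by Hoeffding's inequality, since $n\ge C\log k$.

Split $x\in\mathbb R^n$ into blocks $(x^{(1)},x^{(2)},x^{(3)})$, of dimensions $m$, $\lfloor n/4\rfloor$ and at least $n/2$. Our $mK/2$ inputs are

$$x_{jl}=\tfrac R2\,(e_j,s_l,0),\qquad j\in[m],\ l\in I.$$

They have norm at most $R$. Let $\mathcal B_{jl}$ be the closed ball of radius $\gamma$ around $x_{jl}$.

Define the selectors $v_l(x)=\frac4R\langle s_l,x^{(2)}\rangle-\frac34$. Since $4\gamma/R\le1/4$,

$$v_l(x_{jl})=\tfrac54,\qquad\text{and on }\mathcal B_{jl}:\quad v_l\ge1,\quad v_{l'}\le0\ \ (l'\ne l). \tag{8}$$

#### Storing a pattern

Fix any $\omega\in\{0,1\}^{[m]\times I}$, and extend its $j$th row to a codeword $h_j$. Say that $(a,b)\in\{\pm1\}^K\times\{\pm1\}^K$ *represents* the word $(\mathbf 1\{a_l\ne b_l\})_{l\le K}$.

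For each $j$, independently draw a uniformly random representative $\mathbf u_j$ of $h_j$. Let $Q=[\mathbf u_1,\dots,\mathbf u_m]\in\mathbb R^{2K\times m}$. The upper half of $Q$ is a matrix of independent uniform signs, and so is the lower half. By Fact 2 and the triangle inequality, we can fix representatives with

$$\|Q\|_{\rm op}\le C_1(\sqrt K+\sqrt m). \tag{9}$$

The matrix $P_0=\frac{2\tau}{R\sqrt{2K}}\,Q$ then satisfies

$$\|P_0\|_{\rm op}\le\frac{\sqrt2\,C_1\tau}R\Big(1+\sqrt{m/K}\Big)\le\sqrt2\Big(\frac14+\frac14\Big)<1.$$

Let $P=[P_0,0,P_1]$, in the three blocks above. If $n\ge4K$, take $P_1=[(I_{2K}-P_0P_0^\top)^{1/2},0]$, so that $PP^\top=I_{2K}$. Otherwise take $P_1=0$. In both cases $\|P\|_{\rm op}\le1$.

Define the linear features

$$u(x)=(a(x),b(x))=\frac{\sqrt{2K}}{\tau+\rho_0}\,Px .$$

Since $Px_{jl}=\tau\mathbf u_j/\sqrt{2K}$,

$$\Big\|u(x)-\frac{\tau}{\tau+\rho_0}\mathbf u_j\Big\|\le\frac{\sqrt{2K}\,\gamma}{\tau+\rho_0}\qquad(x\in\mathcal B_{jl}). \tag{10}$$

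Finally, let $x'_{jl}=x_{jl}+\rho_0P^\top\mathbf u_j/\sqrt{2K}$. This point is within $\rho$ of $x_{jl}$ and has the same second block. It also satisfies $u(x'_{jl})=\mathbf u_j$, because $PP^\top=I_{2K}$ whenever $\rho_0>0$.

#### Proof of (A)

Define $F=F_1+F_2+F_3\ge0$ by

$$F_1=\sum_{l\le K}\big(\mathrm{dist}(a_l,\{\pm1\})+\mathrm{dist}(b_l,\{\pm1\})\big),$$

$$F_2=\sum_\chi\mathrm{dist}\Big(\sum_{l\in\chi}(a_l+b_l),\ 4\mathbb Z\cap[-4D,4D]\Big),$$

$$F_3=\sum_{l\in I}\sum_{\pm}\Big(\pm\frac{a_l+b_l}2+v_l-\frac54\Big)_+ .$$

Each summand is a piecewise linear function, with $O(1)$ pieces, of one affine function of $x$. Thus $F$ is a one-hidden-layer ReLU network with $O(K)$ units.

For a sign vector $(a,b)$, the number $a_l+b_l$ is $0$ where the represented bit is $1$, and $\pm2$ where it is $0$. Checks have even size. Hence a sign vector has $F_2=0$ exactly when it represents a codeword.

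Put $\eta=(\gamma-\rho)/R\le1/4$. We claim that

$$\omega_{jl}=1\ \Rightarrow\ F(x'_{jl})=0,\qquad\qquad\omega_{jl}=0\ \Rightarrow\ F\ge\eta\ \text{ on }\mathcal B_{jl}. \tag{11}$$

If $\omega_{jl}=1$, then $u(x'_{jl})=\mathbf u_j$ gives $F_1=F_2=0$ and $a_l+b_l=0$. By (8), $F_3=0$ as well.

Now let $\omega_{jl}=0$ and $x\in\mathcal B_{jl}$. We may assume $F(x)<1/4$. Let $u'$ be a sign vector nearest to $u(x)$, so that $\|u(x)-u'\|_1=F_1(x)$. Let $h'$ be the word that $u'$ represents.

Every check sum of $u'$ is an integer within $F_1(x)+F_2(x)<1$ of $4\mathbb Z$. Hence $h'\in\mathcal C$.

If $h'_l=0$, then $|a_l(x)+b_l(x)|/2>7/8$, and (8) gives $F_3(x)>5/8$, a contradiction. Thus $h'_l=1$, and so $h'\ne h_j$.

By Lemma 2, $u'$ and $\mathbf u_j$ differ in more than $\alpha K/2$ coordinates. Therefore $\langle\mathbf u_j,u'\rangle\le2K(1-\alpha/2)$. Using (10) and $\alpha\tau/2=2(\gamma-\rho_0)$, we obtain

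$$1-\frac{F_1(x)}{2K}\le\frac{\langle u(x),u'\rangle}{2K}\le\frac{\tau(1-\alpha/2)+\gamma}{\tau+\rho_0}=1-\frac{\gamma-\rho_0}{\tau+\rho_0}\le1-\eta .$$

So $F(x)\ge\eta$, which proves (11).

Let $\mathcal D$ be the distribution of Lemma 1 on the $x_{jl}$, with all labels $+1$. Given the sample, set $\omega_{jl}=0$ exactly for the sampled points, and take $f=2F/\eta-1$. By (11), $f\ge1$ on every training ball, so $f$ is an augmented minimizer.

Let $\mathcal T$ be the image of $\mathcal D$ under $x_{jl}\mapsto x'_{jl}$. Then $\mathbf{Div}_\rho(\mathcal D,\mathcal T)=0$, and $f=-1$ at the image of every unsampled point. Lemma 1, with $d=mK/2$, gives the stated error.

The features have coefficient norms at most $\sqrt{2K}/\gamma$, since $\tau+\rho_0\ge\gamma$. The selectors have coefficient norm $4/R$. All other coefficients are $O(K/\eta)$. This gives the bound on the parameter norm. ∎

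#### Proof of (B)

Use the construction with $\rho=0$. On $\mathcal B_{jl}$, (10) gives $\|u(x)-\mathbf u_j\|^2\le\alpha^2K/8$. Thus at most $\alpha K/2$ coordinates deviate by more than $1/2$. The word $w(x)\in[0,1]^K$ defined by

$$w_i(x)=\big|\mathrm{clip}(a_i(x)+\tfrac12)-\mathrm{clip}(b_i(x)+\tfrac12)\big|$$

therefore differs from $h_j$ in at most $\alpha K/2$ positions.

By Lemma 2, applying $\Psi$ a total of $\lceil\log_{3/2}K\rceil$ times gives a word $\bar w(x)$ that equals $h_j$ on $\mathcal B_{jl}$. Set

$$f_\omega(x)=2\sum_{i\in I}\big(\bar w_i(x)+\mathrm{clip}(v_i(x))-1\big)_+-1 .$$

By (8), $f_\omega=2\omega_{jl}-1$ throughout $\mathcal B_{jl}$. The clipped selectors are nonnegative, so ReLU units can copy them through the decoding layers. The network has width $O(K)$, depth $O(\log K)$ and polynomial parameter norm.

Draw $\omega$ uniformly, label $x_{jl}$ by $2\omega_{jl}-1$, and use the input distribution of Lemma 1. Given the sample and its augmentations, each unsampled label is uniform. Every learner therefore has expected error at least half the expected unsampled mass, and hence at least $\varepsilon/8$. Some fixed $\omega$ attains this bound. ∎

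#### Proof of (C)

By comparing volumes, the ball of radius $R$ in $\mathbb R^r$ contains $2^r$ points at pairwise distances at least $R/2\ge3\gamma$. Take $q$ of them, $\zeta_1,\dots,\zeta_q$. Regard $\mathbb R^r$ as the first $r$ coordinates of both $\mathbb R^n$ and $\mathbb R^k$, and let $W$ copy these coordinates. Define

$$g(z;\phi)=\sum_{j\le q}\phi_j\,\mathrm{clip}\big(2-\|z-\zeta_j\|/\gamma\big).$$

For every $\phi\in\{\pm1\}^q$, the model equals $\phi_j$ on the ball of radius $\gamma$ around $\zeta_j$. The last paragraph of the proof of (B) now applies with $d=q$. ∎
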